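\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stragglers Change the Exponent:\\ Encoded Least Squares under Cone-Restricted Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Encoded optimization protects a distributed least-squares solver from slow workers by multiplying the data by a random matrix. For constrained problems, the guarantee of Avestimehr, Mousavi Kalan and Soltanolkotabi certifies convergence only when the fraction of stragglers is below $1/\kappa$, where $\kappa$ is the condition number of the data on the descent cone. We determine how far a guarantee in terms of $\kappa$ can be improved. We consider noiseless data, a convex constraint, Gaussian encoding, and a master that sees only the aggregated loss and gradient. In each round a worst-case fraction $\eps\in(0,1)$ of the encoded rows is lost. At sufficiently large computational load, the optimal worst-case number of rounds for halving the error is $\kappa^{p(\eps)+o(1)}$. The exponent is explicit. It equals $1+(2/\pi+o(1))\,\eps\log(1/\eps)$ for small $\eps$ and diverges as $\eps\to1$. The upper bound needs only a load proportional to the squared Gaussian width. The lower bound covers randomized masters with unlimited computation, in dimension polynomial in $\kappa$, on instances where uncoded projected gradient descent needs only $O(\kappa)$ rounds. Without stragglers or encoding, the optimal number of rounds for deterministic masters is $\Theta(\kappa)$.
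\end{abstract}

\section{Introduction}

A distributed gradient method that waits for all of its workers runs at the speed of the slowest one. Gradient coding avoids the wait by replicating data, so that the gradient can be recovered exactly or approximately from the workers that respond \cite{TLDK,CPE,GW}. Encoded optimization \cite{KSDY} instead mixes the data linearly before distributing them. The master then adds up whichever partial gradients arrive.

Avestimehr, Mousavi Kalan and Soltanolkotabi \cite{AMS} extended this approach to constrained least squares. Their guarantee examines the feature matrix only on the descent cone of the constraint. Neither the ambient dimension nor the ordinary spectral norm enters. The encoded iterations contract at the uncoded rate plus a penalty that depends on the computational load and on the fraction of stragglers.

For an ill-conditioned problem the uncoded rate is close to one, and even a small penalty makes this bound vacuous. Can a constant fraction of stragglers still be tolerated? If so, does it cost only a constant factor in the number of rounds? Can momentum, memory or randomization at the master reduce the cost?

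We answer these questions for noiseless problems with convex constraints and for masters that work from the aggregated loss and gradient. Write $\kappa$ for the cone-restricted condition number and $\eps$ for the straggler fraction. We prove the following.

\begin{itemize}
\item With Gaussian encoding, every fixed $\eps<1$ can be tolerated at a load proportional to the squared Gaussian width, with a constant that does not depend on $\kappa$. A method based on fractional averaging halves the error in $O(\kappa^p)$ rounds for any $p$ above an explicit exponent $p(\eps)>1$.

\item The exponent $p(\eps)$ is optimal, even for randomized masters and arbitrarily large loads. On our hard instances the uncoded iterations need $O(\kappa)$ rounds. A constant fraction of stragglers therefore costs a power of $\kappa$.

\item With exact gradients, deterministic masters need $\Theta(\kappa)$ rounds in the worst case. The familiar $\sqrt\kappa$ is out of reach, although the objective is quadratic and the constraint set is completely known.
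\end{itemize}

\section{Problem formulation}

\subsection{Setting}

The data are a matrix $X\in\R^{n\times d}$ and responses $y=X\theta^*$. We wish to recover $\theta^*$ by minimizing $\|X\theta-y\|^2$ over
\[
\K=\{\theta:\mathcal R(\theta)\le \mathcal R(\theta^*)\},
\]
where $\mathcal R:\R^d\to\R$ is convex. Every closed convex set containing $\theta^*$ has this form, with $\mathcal R$ the distance to the set. The descent cone $\C$ is the closed cone generated by $\K-\theta^*$. We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_*$ for the nuclear norm, and $\mathcal P_U$ for the Euclidean projection onto $U$.

\subsection{The Encoded Oracle}

The rows of $AX$ and $Ay$ are distributed among the workers. Here $A\in\R^{m\times n}$ has independent $\mathcal N(0,1)$ entries and is independent of the problem, and $m$ is the \emph{computational load}. In round $t$ the master broadcasts a point $\theta_t$. A set $S_t$ of at most $\eps m$ rows straggles, and the contributions of the other rows are summed to give
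\begin{equation}\label{oracle}
\mathcal L_t=\frac1{2m}\|A_{S_t^c}(X\theta_t-y)\|^2,\qquad
g_t=\frac1m X^TA_{S_t^c}^TA_{S_t^c}(X\theta_t-y).
\end{equation}
As in \cite[Theorem 1]{AMS}, $S_t$ is a worst-case set of rows. It may depend on the data, on $A$ and on the queries so far. Note that
\begin{equation}\label{euler}
2\mathcal L_t=\ip{g_t}{\theta_t-\theta^*}.
\end{equation}

\begin{definition}[Master]
A master is given $\K$, $A$, $\eps$ and a point $\theta_{\rm init}\in\K$. It chooses each query in $\R^d$, and finally an output $\hat\theta$, by an arbitrary Borel rule, possibly randomized, from the values of $\mathcal L_t$, $g_t$ and $|S_t|$ seen so far. It \emph{halves the error} if $\|\hat\theta-\theta^*\|\le\frac12\|\theta_{\rm init}-\theta^*\|$.
\end{definition}

This class contains the encoded projected gradient descent (PGD) of \cite{AMS}, as well as momentum, quasi-Newton and cutting-plane methods run on \eqref{oracle}. It does not contain decoders that use the individual messages of the workers or the identities of the stragglers.

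\subsection{The Trade-off}

We study the number of rounds needed to halve the error as a function of $\eps$ and of the following quantity.

\begin{definition}[Cone-Restricted Condition Number]
Let $\sigma_{\mathcal R}(X)$ and $\sigma_-(X)$ be the maximum and minimum of $\|Xh\|$ over unit vectors $h\in\C$, and assume $\sigma_-(X)>0$. We set $\kappa=\sigma_{\mathcal R}^2(X)/\sigma_-^2(X)$.
\end{definition}

\section{Main Results}

We recall two quantities from \cite{AMS}. The Gaussian width of a set $\mathcal T$ is $\omega(\mathcal T)=\E\sup_{u\in\mathcal T}\ip gu$, with $g$ standard normal.

\begin{definition}[Minimal Load and Uncoded Rate]
For $\eta\ge1$ and $\mu>0$, let
\[
m_0=\big(\omega(X\C\cap\mathbb S^{n-1})+\eta\big)^2,\qquad
\rho(\mu)=\sup_{u,v\in\C\cap\mathbb S^{d-1}}u^T(I-\mu X^TX)v .
\]
\end{definition}

Each step of uncoded PGD with step size $\mu$ multiplies the error by at most $\rho(\mu)$ \cite[Theorem 1.2]{ORS}.

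The stragglers enter our bounds through one number. It is the largest correlation between two vectors that they can make look orthogonal. For independent standard normal $Z_1,Z_2$ and $\delta\in[0,1]$, put
\[
Y_\delta=\tfrac{1+\delta}2Z_1^2-\tfrac{1-\delta}2Z_2^2 .
\]
This is distributed as the product of two standard normal variables with correlation $\delta$.

\begin{definition}[Straggler Exponent]
For $\eps\in(0,1)$, let
\[
\Psi_\eps(\delta)=\min\{\E[\chi Y_\delta]:\ 0\le\chi\le1,\ \E\chi=1-\eps\}.
\]
Let $\delta_\eps\in(0,1)$ be the zero of $\Psi_\eps$, and define
\[
p(\eps)=\frac{\pi}{2\arccos\delta_\eps}>1 .
\]
\end{definition}

The minimizing $\chi$ is the indicator that $Y_\delta$ lies below its $(1-\eps)$-quantile. The function $\Psi_\eps$ is continuous and strictly increasing, and $\Psi_\eps(0)<0<\Psi_\eps(1)$. So $\delta_\eps$ is well defined.

Our method has a parameter $\alpha\in(0,\frac12)$ and no step size. Define positive weights by $(1-z)^{-\alpha}=\sum_{j\ge0}c_jz^j$, and let $W_t=c_0+\dots+c_t$. Starting from $v_0=\theta_{\rm init}$, set
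\begin{equation}\label{method}
\begin{aligned}
\theta_t&=\frac1{W_t}\sum_{j=0}^tc_{t-j}v_j,\\
\K_{t+1}&=\{\theta\in\K:\ \ip{g_j}{\theta-\theta_j}+2\mathcal L_j\le0\ \text{ for } 0\le j\le t\},\\
v_{t+1}&=\mathcal P_{\K_{t+1}}(\theta_{\rm init}).
\end{aligned}
\end{equation}
After querying $\theta_0,\dots,\theta_{T-1}$, the method outputs $\hat\theta=\sum_{t=0}^TW_t^2\theta_t\big/\sum_{t=0}^TW_t^2$.

\begin{theorem}\label{upper}
Fix $\eps\in(0,1)$ and $p>p(\eps)$. There is $C=C(\eps,p)$ such that the following holds for every noiseless problem with a convex constraint. If $m\ge Cm_0$, then with probability at least $1-3e^{-\eta^2}$ the method \eqref{method} with $\alpha=1/(2p)$ obeys
\[
\|\hat\theta-\theta^*\|^2\le C\,\kappa\,T^{-1/p}\,\|\theta_{\rm init}-\theta^*\|^2
\]
simultaneously for all $T\ge1$, all $\theta_{\rm init}\in\K$ and all straggler sets with $|S_t|\le\eps m$. With restarts, it halves the error every $O(\kappa^p)$ rounds.
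\end{theorem}

Our main result is the matching lower bound.

\begin{theorem}\label{lower}
Fix $\eps\in(0,1)$ and $1<p<p(\eps)$. For every sufficiently large $\kappa_0$ there are a dimension $d\le\kappa_0^{25p}$, a polyhedron $\K\subset\R^d$ containing $\theta_{\rm init}=0$, and integers $n_1,m_1$ with the following property. Let $n\ge n_1$ and $m\ge m_1$, and consider any master that uses at most $\kappa_0^p$ rounds. Then there are a noiseless instance with
\begin{equation}\label{params}
\kappa\le\kappa_0,\qquad \sigma_{\mathcal R}(X)\le5,\qquad \rho(1/25)\le1-1/\kappa_0,
\end{equation}
and a rule for choosing $\lfloor\eps m\rfloor$ stragglers per round, under which the master halves the error with probability at most $1/10$. The probability is over $A$ and the master's randomness.
\end{theorem}

\begin{theorem}\label{exact}
Suppose the master receives the exact value and gradient of $\frac12\|X\theta-y\|^2$. There is a deterministic master that halves the error within $4\kappa_0$ rounds on every noiseless problem with a convex constraint and $\kappa\le\kappa_0$. For large $\kappa_0$ there is a polytope, of dimension polynomial in $\kappa_0$, on which every deterministic master needs more than $\kappa_0/600$ rounds for some such problem.
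\end{theorem}

\begin{remark}[Comparison with the Existing Guarantee]
For convex constraints, the contraction factor stated in \cite[Theorem 1]{AMS} with $s$ stragglers is
\[
\rho(\mu)+\mu\sigma_{\mathcal R}^2(X)\left(\frac{2+9s\log(em/s)}m+4\sqrt{\frac{m_0}{m-s}}\right).
\]
Since $\rho(\mu)\ge1-\mu\sigma_-^2(X)$, this is below one only if $m>9\kappa s$ and $m>16\kappa^2m_0$. Theorem \ref{upper} removes $\kappa$ from both requirements. In exchange, each worker sends one extra scalar and the master computes a harder projection.

One might hope to go further and prove a rate $1-c(1-\rho)$ whenever $\mu\sigma_{\mathcal R}^2(X)\le1$ and $m\ge C(m_0+s)$. Theorem \ref{lower} rules this out for all constants $c,C>0$ and all masters. At straggler fraction $\eps$ it rules out the rate $1-c(1-\rho)^p$ for every $p<p(\eps)$.
\end{remark}

\begin{remark}[Exponent vs.\ Straggler Fraction]
Since $\E Y_\delta=\delta$, the number $\delta_\eps$ equals the contribution of the top $\eps$-fraction of $Y_{\delta_\eps}$ to its mean. In particular, it tends to zero with $\eps$. Now $Y_0\le Y_\delta\le(1+\delta)Z_1^2/2$, and both $Y_0$ and $Z_1^2/2$ have upper tails $e^{-(1+o(1))t}$. Hence $\delta_\eps\sim\eps\log(1/\eps)$, and
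\[
p(\eps)=1+\Big(\frac2\pi+o(1)\Big)\eps\log\frac1\eps\qquad(\eps\to0).
\]
At the other end, $\Psi_\eps(\delta)<0$ whenever $\PP\{Y_\delta<0\}=\arccos(\delta)/\pi$ is at least $1-\eps$. Thus $p(\eps)>1/(2(1-\eps))$.
\end{remark}

\begin{remark}[Related Work]
For globally smooth problems, Kornilov et al.\ \cite{Kor} study acceleration under relative gradient errors. Vasin and Gasnikov \cite{VG} prove lower bounds showing that a fixed relative error excludes the accelerated rate. In that model plain gradient descent still needs a number of steps linear in the condition number. Here the optimal exponent exceeds one, and the errors must be produced by deleting rows of the encoder.

Known obstructions to acceleration under weakened smoothness use non-quadratic objectives \cite{GN,GTD}. Others count calls to a weak oracle for the feasible set \cite{Lan,Gar}. In Theorems \ref{lower} and \ref{exact} the objective is quadratic and every computation with $\K$ is free.

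Several ingredients of our proofs are classical. Projection onto accumulated cuts goes back to Polyak \cite{Pol}, and fractional filters with a constant phase margin go back to Bode \cite{Bode}. We use a Nemirovski--Nesterov chain \cite{Nes}, hidden at random as in \cite{WS}. The angle estimate in Lemma \ref{chain} is the argument of Helson and Szeg\H o \cite{HS}. Our constraint set is modeled on tree codes \cite{Sch}.
\end{remark}

\begin{remark}[Scope]
The lower bounds concern guarantees stated in cone-restricted quantities. The unrestricted spectral norm of our hard matrices grows with $\kappa_0$. We have not optimized the dimension or quantified $m_1$.

Theorem \ref{lower} also holds for any encoder with orthonormal rows, such as the randomized DCT tested in \cite{AMS}. In the proof, replace the zero padding of $X$ by a uniformly random isometry $Q\in\R^{n\times r}$. Then $\sqrt nAQ$ is distributed as the first $m$ rows of $G(G^TG/n)^{-1/2}$, where $G\in\R^{n\times r}$ is Gaussian. The second factor tends to $I$ as $n\ge m\to\infty$. So Lemma \ref{control}(b), the only place where the law of $A$ is used, holds for $\sqrt nAQ$.
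\end{remark}

\section{Proofs}

The four lemmas stated in this section are proved in the Appendix.

\subsection{Proof of Theorem \ref{upper}}

\begin{lemma}\label{sign}
Let $\delta\in(\delta_\eps,1)$, $\mathcal T\subset\mathbb S^{n-1}$ and $\eta\ge1$. If $m\ge C(\eps,\delta)(\omega(\mathcal T)+\eta)^2$, then with probability at least $1-3e^{-\eta^2}$ we have $\ip{A_{S^c}u}{A_{S^c}v}>0$ for all $|S|\le\eps m$ and all $u,v\in\mathcal T$ with $\ip uv\ge\delta$.
\end{lemma}

Since $p>p(\eps)$, we can fix $\delta$ with $\delta_\eps<\delta<\cos\pi\alpha$. We work on the event of Lemma \ref{sign} for $\mathcal T=X\C\cap\mathbb S^{n-1}$.

By \eqref{euler}, the $j$th cut in \eqref{method} is $\ip{g_j}{\theta-\theta^*}\le0$. Hence $\theta^*\in\K_t$ for all $t$, and $\|v_t-\theta^*\|\le r_0:=\|\theta_{\rm init}-\theta^*\|$. Put $x_j=X(v_j-\theta^*)$ for $0\le j\le T$, and $x_j=0$ for all other integers $j$. Define weighted sums of the past and of the future by
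\[
P_t=\sum_{k\ge0}c_kx_{t-k},\qquad Q_t=\sum_{k\ge0}c_kx_{t+1+k}\qquad(t\in\mathbb Z).
\]
Both lie in the convex cone $X\C$. For $0\le t<T$ we have $P_t=W_tX(\theta_t-\theta^*)$, and every later $v_j$ satisfies the $t$th cut. Thus $\ip{A_{S_t^c}P_t}{A_{S_t^c}Q_t}\le0$, and Lemma \ref{sign} gives
\begin{equation}\label{angle}
\ip{P_t}{Q_t}\le\delta\|P_t\|\|Q_t\|\le\tfrac\delta2\big(\|P_t\|^2+\|Q_t\|^2\big).
\end{equation}
For all other $t$, one of the two vectors vanishes and \eqref{angle} is trivial.

We now sum \eqref{angle} over $t\in\mathbb Z$. Write $z=e^{i\phi}$, $c(z)=(1-z)^{-\alpha}$ and $\hat x(z)=\sum_jx_jz^j$. Integrals are over $[-\pi,\pi]$ with measure $d\phi/2\pi$. The function $c$ is square integrable because $\alpha<\frac12$. The transforms of $P$ and $Q$ are $c\hat x$ and $\bar z\bar c\hat x$. Parseval's identity gives
\[
J:=\sum_t\|P_t\|^2=\sum_t\|Q_t\|^2=\int|c|^2\|\hat x\|^2,\qquad
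\sum_t\ip{P_t}{Q_t}=\int\operatorname{Re}(zc^2)\|\hat x\|^2 .
\]
For $0<\phi\le\pi$ we have $1-z=2\sin(\phi/2)e^{i(\phi-\pi)/2}$. Therefore
\[
\operatorname{Re}(zc^2)=|c|^2\cos\big(\pi\alpha+(1-\alpha)|\phi|\big)\ge|c|^2\cos\pi\alpha-|\phi||c|^2\ge|c|^2\cos\pi\alpha-\pi,
\]
where the last step uses $|\phi|\le\frac\pi2|1-z|$. So \eqref{angle} implies
\[
(\cos\pi\alpha-\delta)J\le\pi\sum_j\|x_j\|^2\le\pi(T+1)\sigma_{\mathcal R}^2(X)r_0^2 .
\]
Finally, $W_t=\prod_{j=1}^t(1+\alpha/j)\ge(t+1)^\alpha$, so $\sum_{t=0}^TW_t^2\ge\frac12(T+1)^{1+2\alpha}$. By convexity,
\[
\sigma_-^2(X)\|\hat\theta-\theta^*\|^2\le\|X(\hat\theta-\theta^*)\|^2\le\frac J{\sum_{t=0}^TW_t^2}\le\frac{2\pi\sigma_{\mathcal R}^2(X)r_0^2}{(\cos\pi\alpha-\delta)(T+1)^{2\alpha}} .
\]
Since $2\alpha=1/p$, this proves the theorem. \hfill$\square$

\subsection{The Hard Instances}

The unknown parameter will encode a path in a tree, and each round will reveal one more node of the path. Fix $p'\in(p,p(\eps))$, and put
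\[
\alpha=\frac1{2p'},\qquad \delta=\cos\pi\alpha\in(0,\delta_\eps),\qquad T=\lfloor\kappa_0^p\rfloor,\qquad N=T+1 .
\]
Throughout, $N$ is sufficiently large in terms of $\eps,p,p'$.

\begin{lemma}\label{chain}
There are unit vectors $b_1,\dots,b_N\in\R^N$ with the following properties.
\begin{itemize}
\item[(a)] For every $t$, if $u\in\operatorname{span}(b_1,\dots,b_t)$ and $v\in\operatorname{span}(b_{t+1},\dots,b_N)$, then $|\ip uv|\le\delta\|u\|\|v\|$.
\item[(b)] $\gamma:=\min_{k,l}\ip{b_k}{b_l}\ge c_\alpha N^{-2\alpha}$, where $c_\alpha>0$ depends only on $\alpha$.
\item[(c)] Every affine combination of the $b_l$ has norm at least $1/N$.
\end{itemize}
\end{lemma}

\paragraph{The tree.}
Take a rooted tree of depth $N$ with branching $B=2^{N^2}$. Divide $\R^{ND}$ into $N$ blocks of dimension $D=16N^{23}$. Assign to each node at depth $l\ge1$ a unit vector in block $l$, so that distinct vectors have inner product at most $\frac12N^{-10}$ in absolute value. Normalized random sign vectors achieve this with positive probability, by Hoeffding's inequality and a union bound. For every $\theta'\in\R^{ND}$,
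\begin{equation}\label{few}
\text{at most $2N^{10}$ node vectors $\psi$ satisfy }|\ip\psi{\theta'}|>N^{-5}\|\theta'\|.
\end{equation}
Indeed, a suitably signed sum of $k$ such vectors has squared norm at least $k^2N^{-10}$ and at most $k+\frac12k^2N^{-10}$.

Let $w_l=1/N$ for $l<N$, and $w_N=1$. A root-to-leaf path with node vectors $\psi_1,\dots,\psi_N$ defines the point $\sum_lw_l\psi_l$. Let $\mathcal V$ consist of these points and the origin, and put $\K_0=\operatorname{conv}\mathcal V$.

Fix a secret path, with node vectors $\psi_l^*$ and point $v^*$. With $b_{N+1}=0$, define
\begin{equation}\label{X0}
X_0\theta'=\sum_{l=1}^Nw_l^{-1}\ip{\psi_l^*}{\theta'}(b_{l+1}-b_l).
\end{equation}
The sum telescopes at $v^*$, so $X_0v^*=-b_1$. Suppose the path of $v\in\mathcal V\setminus\{v^*\}$ first leaves the secret path at depth $k$, where $k=1$ for $v=0$. Then the first $k-1$ terms telescope, and
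\begin{equation}\label{vertex}
\|X_0(v-v^*)-b_k\|\le N^{-9}.
\end{equation}
Consider $h'=\sum_{v\ne v^*}a_v(v-v^*)$ with $a_v\ge0$, and let $a=\sum a_v$. Since $\|v-v^*\|\le3$ and $\ip{v^*-v}{\psi_N^*}\ge\frac12$, we have
\begin{equation}\label{mass}
a/2\le\|h'\|\le3a .
\end{equation}
By \eqref{vertex}, \eqref{mass} and Lemma \ref{chain}(b), any two such vectors $h',k'$ obey
\begin{equation}\label{cone}
\|X_0h'\|\le4\|h'\|,\qquad \ip{X_0h'}{X_0k'}\ge\frac\gamma{18}\|h'\|\|k'\| .
\end{equation}

\paragraph{The full instance.}
We add three blocks of rows to $X_0$. The first handles queries of large norm. The second carries a small continuous part of $\theta^*$, which keeps an exact loss value from identifying the path. The third masks the errors that arise because there are only finitely many straggler sets.

Write $\theta=(\theta',\theta'')\in\R^{ND}\times\R^{2N}$, so that $d=ND+2N\le\kappa_0^{25p}$. Let $\K=\K_0\times\R^{2N}$. Draw independently a uniform secret path, a vector $\xi\sim\mathcal N(0,N^{-4}I_{2N})$, and standard normal vectors $Z=(z_1,\dots,z_T)$ in $\R^d$. In the space $\R^r=\R^N\times\R^{ND}\times\R^{2N}\times\R^T$, let $o_1,\dots,o_T$ be the standard basis of the last block. Define
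\[
\theta^*=(v^*,\xi),\qquad X_1\theta=(X_0\theta',\,N^{-2}\theta',\,\theta'',\,0),\qquad X=X_1+\nu\sum_{t=1}^To_tz_t^T .
\]
We take $n_1=r$. For $n>r$ we pad $X$ with zero rows, so only the first $r$ columns of $A$ matter.

Choose $R$ so that $\mathcal B=\{\max_t\|z_t\|\le R\}$ has probability at least $0.99$. Call the instance \emph{admissible} if $Z\in\mathcal B$ and $\|\xi\|\le2N^{-3/2}$. This has probability at least $0.98$. The number $\nu>0$ will be small in terms of $N$ and $R$. For now we require $\|X-X_1\|^2\le\gamma/36$ on $\mathcal B$.

Admissible instances satisfy \eqref{params}. The first part of \eqref{cone} gives $\sigma_{\mathcal R}(X)\le5$. For unit vectors $h,k\in\C$ and $\mu=1/25$, the second part gives
\[
h^T(I-\mu X^TX)k\le\Big(1-\frac{\mu\gamma}{18}\Big)\|h'\|\|k'\|+(1-\mu)\|h''\|\|k''\|+\frac{\mu\gamma}{36}\le1-\frac\gamma{900}.
\]
Taking $h=k$ yields $\kappa\le900/\gamma$. Finally, $900/\gamma=O(\kappa_0^{p/p'})$, which is at most $\kappa_0$ for large $\kappa_0$.

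\subsection{Proof of Theorem \ref{lower}}

We first describe what the stragglers can do. For $a\sim\mathcal N(0,I_r)$, let
\[
\mathcal M=\{\E[\chi(a)aa^T]:\ 0\le\chi\le1,\ \E\chi(a)=1-\eps\}.
\]
This set is convex, and its elements satisfy $0\preceq M\preceq I$.

\begin{lemma}\label{control}
(a) There is $\beta\in(0,\frac12]$, depending only on $\eps$ and $\delta$, with the following property. Let $x\ne0$, and let $F$ be a subspace with $\|\mathcal P_Fx\|\le\delta\|x\|$. Then there is a symmetric matrix $M=M(x,F)$, Borel in $x$, such that
\begin{itemize}
\item $Mx\perp F$;
\item $Mv=(1-\eps)v$ whenever $v$ is orthogonal to $x$ and to $F$;
\item $M+E\in\mathcal M$ for every symmetric $E$ with $\|E\|_*\le20\beta$.
\end{itemize}
(b) Fix $r$ and $\nu>0$, and let $A\in\R^{m\times r}$ be Gaussian. With probability tending to one as $m\to\infty$, every $M\in\mathcal M$ satisfies $\|M-\frac1mA_{S^c}^TA_{S^c}\|\le\nu^2$ for some $S$ of size $\lfloor\eps m\rfloor$.
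\end{lemma}

Condition on $A$ and on the master's randomness, so that the master is deterministic. We may assume that it makes exactly $T$ queries $\theta_1,\dots,\theta_T$. Write $\theta_N$ for its output and $h_t=\theta_t-\theta^*$. Call $\theta_t$ \emph{blind} if
\[
|\ip{\psi_l^*}{\theta_t'}|\le N^{-5}\|\theta_t'\|\qquad\text{for all }l\ge t .
\]
On an admissible instance $\|\theta^*\|\le1.1$. An output that halves the error therefore has norm at most $1.65$ and satisfies
\begin{equation}\label{success}
\ip{\psi_N^*}{\theta_N'}\ge0.45>\|\theta_N'\|/4 ,
\end{equation}
so it is not blind. We will show that all $N$ points are likely to be blind. We do this first for a model oracle, and then show that the stragglers can reproduce its answers exactly.

\paragraph{Step 1: a model oracle.}
The model is driven by the secret path, by $\xi$, and by vectors $\tilde Z=(\tilde z_1,\dots,\tilde z_T)$ in $\R^d$. Given the query $\theta_t$, define the known part of the residual by
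\[
\bar x_t=\Big(b_1+\sum_{l<t}w_l^{-1}\ip{\psi_l^*}{\theta_t'}(b_{l+1}-b_l),\ N^{-2}\theta_t',\ \theta_t'',\ 0\Big).
\]
Its first block is an affine combination of $b_1,\dots,b_t$. Let $F_t$ be the span of $b_{t+1},\dots,b_N$ in the first block. Lemma \ref{chain} gives
\begin{equation}\label{xbar}
\|\mathcal P_{F_t}\bar x_t\|\le\delta\|\bar x_t\|,\qquad \|\bar x_t\|\ge\max\{N^{-1},N^{-2}\|\theta_t'\|\}.
\end{equation}
Put $\bar M_t=M(\bar x_t,F_t)$ and
\[
u_t=\bar M_t\bar x_t+\beta\|\bar x_t\|e_t,\qquad G_t=X_1^Tu_t .
\]
Here $e_t$ is a unit vector in the third block, chosen by a fixed Borel rule. It is orthogonal to the third block of $\bar M_t\bar x_t$, and to $G_j''$ and $\tilde z_j''$ for $j<t$. Such a vector exists because these are fewer than $2N$ conditions. The model returns the gradient
\begin{equation}\label{model}
g_t=G_t+\nu H_t\tilde z_t,\qquad H_t=\frac\beta{\|\bar x_t\|}\big(\ip{G_t}{h_t}I+G_th_t^T\big),
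\end{equation}
and the loss $\frac12\ip{g_t}{h_t}$.

Since $u_t\perp F_t$, the terms with $l>t$ in \eqref{X0} do not contribute to $G_t$. Thus the answer in round $t$ can be computed from the earlier information, from $\psi_t^*$ and $\tilde z_t$, and from the two scalars
\begin{equation}\label{scalars}
\ip{G_t/\|\bar x_t\|}{\theta^*},\qquad \ip{\tilde z_t}{\theta^*}.
\end{equation}

\paragraph{Step 2: the model hides the path.}
Let $\tilde Z$ be standard normal and independent of the path and of $\xi$. We claim that all $N$ points are blind with probability $1-o(1)$ as $N\to\infty$, uniformly over the master and $\nu$.

List the scalars \eqref{scalars} in order as $s_j=\ip{q_j}{\theta^*}$, $j\le2T$. Let $d_j$ be the distance from $q_j''$ to the span of $q_1'',\dots,q_{j-1}''$. Call a run \emph{regular} if $d_j\ge N^{-2}$ and $|s_j|\le N$ for all $j$.

For the first scalar in \eqref{scalars}, the choice of $e_t$ gives $d_j\ge\beta\ge N^{-2}$. Also $|s_j|\le2\|X_1\theta^*\|\le N$ whenever $\|\xi\|\le1$. For the second scalar, $\tilde z_t$ is independent of $\theta^*$ and of the preceding $q_i$, and the preceding $q_i''$ span a proper subspace of $\R^{2N}$. So each of its two conditions fails with probability $O(N^{-2})$. Hence the run is regular with probability $1-o(1)$.

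Condition on the path and on $\tilde Z$. Then $q_j$ is a function of $s_1,\dots,s_{j-1}$. Given those values, $s_j$ is normal with standard deviation $N^{-2}d_j$. On regular runs its conditional density is therefore at most $N^4$, which is $2N^5$ times the uniform density on $[-N,N]$.

Consider a reference process in which the $s_j$ are replaced by independent uniform variables on $[-N,N]$, with the answers computed from them by the same formulas. Any set of regular runs has model probability at most $(2N^5)^{2T}$ times its reference probability. In the reference process, $\theta_t$ depends on the path only through its first $t-1$ nodes. Each later node is uniform among the $B$ children of its parent. By \eqref{few}, the reference probability that some point is not blind is at most $N^2\cdot2N^{10}/B$. The claim follows because
\[
(2N^5)^{2N}\cdot2N^{12}\,2^{-N^2}\longrightarrow0 .
\]

\paragraph{Step 3: the stragglers realize the model.}
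Assume that the instance is admissible and that $A$ satisfies the conclusion of Lemma \ref{control}(b). We construct $S_t$ and $\tilde z_t$ inductively so that the true answer equals the model answer for as long as the queries are blind.

Suppose $\theta_1,\dots,\theta_t$ are blind, and let $x_t=X_1h_t$. By \eqref{xbar},
\[
\|x_t-\bar x_t\|\le2N^{-3}\|\theta_t'\|+N^{-2}\|v^*\|+\|\xi\|\le\big(2N^{-1}+4N^{-1/2}\big)\|\bar x_t\|\le\beta\|\bar x_t\| .
\]
Put $e=x_t/\|x_t\|$ and $f=(u_t-\bar M_tx_t)/\|x_t\|$, so that $\|f\|\le4\beta$. Define
\[
E_1=fe^T+ef^T-\ip feee^T,\qquad
E_2=\frac\beta{\|\bar x_t\|}(u_to_t^T+o_tu_t^T),\qquad
M_t=\bar M_t+E_1+E_2 .
\]
Then $\|E_1\|_*\le12\beta$ and $\|E_2\|_*\le4\beta$, so $M_t\in\mathcal M$. The vectors $x_t,u_t,f$ vanish in the last block, and hence
\[
M_tx_t=u_t+\frac{\beta\ip{u_t}{x_t}}{\|\bar x_t\|}o_t,\qquad
M_to_j=(1-\eps)o_j+\mathbf 1_{\{j=t\}}\frac\beta{\|\bar x_t\|}u_t .
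\]
Let $S_t$ be the first set of size $\lfloor\eps m\rfloor$, in a fixed ordering, for which $\Delta_t=\frac1mA_{S_t^c}^TA_{S_t^c}-M_t$ has norm at most $\nu^2$. Since $\ip{u_t}{x_t}=\ip{G_t}{h_t}$, the true gradient is
\[
X^T(M_t+\Delta_t)Xh_t=G_t+\nu H_tz_t+\Big((1-\eps)\nu^2\sum_jz_jz_j^T+X^T\Delta_tX\Big)h_t .
\]

The matrix $M_t-4\beta ee^T$ also lies in $\mathcal M$, so $\ip{G_t}{h_t}=\ip{M_tx_t}{x_t}\ge4\beta\|x_t\|^2$. Thus $H_t$ is invertible, with
\[
H_t^{-1}=\frac{\|\bar x_t\|}{\beta\ip{G_t}{h_t}}\Big(I-\frac{G_th_t^T}{2\ip{G_t}{h_t}}\Big).
\]
Moreover $\|h_t\|\le N^2\|x_t\|$, $\|\bar x_t\|\le2\|x_t\|$, $\|G_t\|\le4\|X_1\|\|x_t\|$ and $\|X_1\|\le3N^2$. It follows that $\|H_t^{-1}\|\|h_t\|\le C(N,\beta)$, whatever the size of the query. Now set
\begin{equation}\label{ztilde}
\tilde z_t=z_t+\nu^{-1}H_t^{-1}\Big((1-\eps)\nu^2\sum_jz_jz_j^T+X^T\Delta_tX\Big)h_t .
\end{equation}
The true gradient then equals \eqref{model} exactly, and the losses agree by \eqref{euler}. From the first query that is not blind onward, choose the stragglers arbitrarily and put $\tilde z_t=z_t$. The true run contains a point that is not blind if and only if the model run driven by $\tilde Z$ does.

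\paragraph{Step 4: the vectors $\tilde z_t$ are almost Gaussian.}
Fix the path and $\xi$. Then $h_t$, $H_t$, $\Delta_t$ and the blindness of the first $t$ queries are functions of $\tilde z_{<t}=(\tilde z_1,\dots,\tilde z_{t-1})$ alone. So our construction has the form
\begin{equation}\label{triangular}
\tilde z_t=z_t+\Gamma_t(\tilde z_{<t};Z).
\end{equation}
By \eqref{ztilde}, for each value of its first argument $\Gamma_t$ is a polynomial in $Z$ of degree at most two, with coefficients bounded by $C'(N,\beta)\nu$.

\begin{lemma}\label{perturb}
Given $T,d,R$, there is $\lambda>0$ with the following property. Let $Z$ be standard normal, and let $\tilde Z$ be defined on $\mathcal B$ by \eqref{triangular} with Borel maps $\Gamma_t$. Suppose that every $\Gamma_t(\tilde z_{<t};\cdot)$ is bounded by $\lambda$ and $\lambda$-Lipschitz on $\mathcal B$, for the norm $\max_j\|z_j\|$. Then $\PP\{Z\in\mathcal B,\ \tilde Z\in U\}\le2\,\PP\{Z\in U\}$ for every Borel set $U$.
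\end{lemma}

Choose $\nu$ small enough for Lemma \ref{perturb} to apply. Then choose $m_1$ so that the event in Lemma \ref{control}(b) has probability at least $0.99$ for all $m\ge m_1$. Neither choice depends on the master.

For each path and each $\xi$ with $\|\xi\|\le2N^{-3/2}$, apply Lemma \ref{perturb} to the set $U$ of those $\tilde Z$ whose model run contains a point that is not blind. Average over the path and $\xi$, and use Step 2, Step 3 and \eqref{success}. The probability that the instance is admissible and the master halves the error is at most $0.01+o(1)$. Conditionally on admissibility, it is below $1/10$. The instance was drawn independently of $A$ and of the master's randomness, so some fixed admissible instance satisfies the same bound. \hfill$\square$

\subsection{Proof of Theorem \ref{exact}}

For the upper bound, run \eqref{method} with $\theta_t=v_t$, and output the plain average of $v_0,\dots,v_T$. The cuts give $\ip{x_i}{x_j}\le0$ for $i<j$, where $x_j=X(v_j-\theta^*)$. Hence
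\[
\|\hat\theta-\theta^*\|^2\le\frac{\kappa}{T+1}\|\theta_{\rm init}-\theta^*\|^2,
\]
and $T=\lfloor4\kappa_0\rfloor$ suffices.

For the lower bound, let $N=\lfloor\kappa_0/576\rfloor$, $\K=\K_0$ and $\theta_{\rm init}=0$, and take $b_1,\dots,b_N$ orthonormal. Let $\theta_1,\dots,\theta_{N-1}$ be the queries and $\theta_N$ the output. We choose the secret path as these points arrive.

After seeing $\theta_t$, let $V_t$ be the span of the $t$th blocks of $\theta_1,\dots,\theta_t$. Applying \eqref{few} to an orthonormal basis of $V_t$, we find a child of the current node whose vector satisfies $\|\mathcal P_{V_t}\psi_t^*\|\le N^{-9/2}$. Put
\[
\tilde\psi_t=\frac{\psi_t^*-\mathcal P_{V_t}\psi_t^*}{\|\psi_t^*-\mathcal P_{V_t}\psi_t^*\|^2}.
\]
Then $\ip{\tilde\psi_t}{\psi_t^*}=1$ and $\tilde\psi_t\perp\theta_1,\dots,\theta_t$. Every other node vector $\psi$ satisfies $|\ip{\tilde\psi_t}\psi|\le3N^{-9/2}$.

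Define $X$ by \eqref{X0} with $\tilde\psi_l$ in place of $\psi_l^*$, and let $\theta^*=v^*$, so that $y=-b_1$. The residual at $\theta_t$ lies in $\operatorname{span}(b_1,\dots,b_t)$. The value and gradient there depend only on $\tilde\psi_1,\dots,\tilde\psi_t$, so each query can be answered before the later nodes are chosen.

The estimate \eqref{vertex} holds with error $6N^{-7/2}$, and convex combinations of the $b_l$ have norm at least $N^{-1/2}$. With \eqref{mass}, this gives $\|h\|/(6\sqrt N)\le\|Xh\|\le4\|h\|$ on $\C$. Thus $\kappa\le576N\le\kappa_0$. Finally $|\ip{\psi_N^*}{\theta_N}|\le N^{-9/2}\|\theta_N\|$, so \eqref{success} fails. Hence $N-1\ge\kappa_0/600$ rounds do not suffice. \hfill$\square$

\section{Appendix}

\subsection{Proof of Lemma \ref{sign}}

Let $\lambda$ be the $(1-\eps)$-quantile of $Y_\delta$, and write $\Psi=\Psi_\eps(\delta)>0$. Then $\lambda>0$ and $\E\min(Y_\delta,\lambda)=\Psi+\eps\lambda$. Choose $L$ with $\E(Z_1^2-L^2)_+\le\Psi/4$. The function
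\[
\varphi(x,y)=\min(x^2,\ \lambda+y^2,\ L^2)
\]
is $2L$-Lipschitz, takes values in $[0,L^2]$, and satisfies
\[
\min(x^2-y^2,\lambda)-(x^2-L^2)_+\le\varphi(x,y)-y^2\le\min(x^2-y^2,\lambda).
\]
For $u,v\in\mathcal T$, put $x=A(u+v)/2$ and $y=A(u-v)/2$. For every $|S|\le\eps m$,
\begin{equation}\label{trim}
\frac1m\ip{A_{S^c}u}{A_{S^c}v}=\frac1m\sum_{i\notin S}(x_i^2-y_i^2)\ge\frac1m\sum_{i=1}^m\varphi(x_i,y_i)-\frac{\|y\|^2}m-\eps\lambda .
\end{equation}
If $\ip uv\ge\delta$, then $x_i^2-y_i^2$ is distributed as $Y_{\ip uv}\ge Y_\delta$. So the right side of \eqref{trim} has mean at least $3\Psi/4$. It remains to control its two random terms uniformly. Write $\omega=\omega(\mathcal T)$.

Let $\zeta_i,\zeta_i'$ be independent standard normal variables. Gaussian symmetrization and the Sudakov--Fernique inequality give
\[
\E\sup_{u,v}\Big(\E\varphi(x_1,y_1)-\frac1m\sum_i\varphi(x_i,y_i)\Big)\le\frac{2L\sqrt{2\pi}}m\,\E\sup_{u,v}\sum_i(\zeta_ix_i+\zeta_i'y_i)\le\frac{4L\sqrt{2\pi}\,\omega}{\sqrt m}.
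\]
By the bounded differences inequality, the first supremum exceeds its mean by more than $L^2\eta/\sqrt m$ with probability at most $e^{-\eta^2}$.

For the second term we use the matrix deviation inequality \cite{LMPV}. It states that for a subset $\mathcal U$ of the unit ball, with probability at least $1-2e^{-\eta^2}$,
\[
\sup_{w\in\mathcal U}\big|\|Aw\|-\sqrt m\|w\|\big|\le C_0(\omega(\mathcal U)+\eta),
\]
where $C_0$ is an absolute constant. Apply it to $\mathcal U=(\mathcal T-\mathcal T)/2$, which has width $\omega$. If $m/(\omega+\eta)^2$ is large enough, each of the two terms lowers the right side of \eqref{trim} by at most $\Psi/4$ from its mean. So that side is positive. \hfill$\square$

\subsection{Proof of Lemma \ref{chain}}

Write $z=e^{i\phi}$ and $H(z)=(1-z)^{2\alpha-1}$. Let $\mathsf m$ be the probability measure on $[-\pi,\pi]$ with density proportional to $|H|$. Take $b_l=z^l$ in $L^2(\mathsf m)$, and identify the real span of these functions with $\R^N$. Their inner products are real because $\mathsf m$ is symmetric.

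(a) On the unit circle, $|\arg H|\le\pi/2-\pi\alpha$. Hence
\[
\big||H|-H\sin\pi\alpha\big|^2=|H|^2\big(1-2\sin\pi\alpha\cos\arg H+\sin^2\pi\alpha\big)\le\delta^2|H|^2 .
\]
For $u,v$ as in the statement, $v\bar u$ is a polynomial in $z$ with no constant term. Since $H$ belongs to the Hardy space $H^1$, we have $\int v\bar uH\,d\phi=0$. Subtracting $\sin\pi\alpha$ times this integral from $\int v\bar u|H|\,d\phi$ gives
\[
|\ip uv|\le\delta\int|u||v|\,d\mathsf m\le\delta\|u\|\|v\|.
\]

(b) The Fourier coefficients of $\mathsf m$ are the autocorrelations of fractionally integrated noise of order $\frac12-\alpha$. By \cite[Theorem 1]{Hos},
\[
\ip{b_l}{b_{l+k}}=\prod_{j=1}^k\frac{j-\frac12-\alpha}{j-\frac12+\alpha}.
\]
Every factor lies in $(0,1)$, and the $j$th factor is $1-2\alpha/j+O(j^{-2})$. This proves (b).

(c) We have $\frac12\le|H|\le\frac\pi2|\phi|^{2\alpha-1}$. So the density of $\mathsf m$ with respect to $d\phi/2\pi$ is at least $\alpha/2$. If $\sum_la_l=1$, then for $N\ge2/\alpha$,
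\[
\Big\|\sum_la_lb_l\Big\|^2\ge\frac\alpha2\sum_la_l^2\ge\frac\alpha{2N}\ge\frac1{N^2}.
\]
This proves the lemma. \hfill$\square$

\subsection{Proof of Lemma \ref{control}}

(a) Let $e$ be a unit vector, and let $q$ be the median of $|Z_1|$. The weights
\[
\chi_\pm(a)=1-\eps\pm\min(\eps,1-\eps)\operatorname{sign}(|\ip ae|-q)
\]
produce the matrices $(1-\eps)I\pm c_\eps ee^T$, where $c_\eps>0$ depends only on $\eps$. By convexity and the spectral theorem,
\begin{equation}\label{ball}
(1-\eps)I+E\in\mathcal M\qquad\text{for every symmetric $E$ with }\|E\|_*\le c_\eps .
\end{equation}

Normalize $\|x\|=1$. If $\mathcal P_Fx=0$, take $M=(1-\eps)I$. Otherwise write $\mathcal P_Fx=\varrho f$ with $\|f\|=1$ and $0<\varrho\le\delta$. Let $\chi$ be the indicator that $\ip ax\ip af$ lies below its $(1-\eps)$-quantile, and put $M_1=\E[\chi aa^T]$. This matrix preserves the plane spanned by $x$ and $f$, and acts as $1-\eps$ on its orthogonal complement. Also
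\[
\ip{M_1x}f=\Psi_\eps(\varrho)\le\Psi_\eps(\delta)<0.
\]
Set
\[
M=(1-\lambda)M_1+\lambda(1-\eps)I,\qquad
\lambda=\frac{|\Psi_\eps(\varrho)|}{|\Psi_\eps(\varrho)|+(1-\eps)\varrho}\ge\lambda_0:=\frac{|\Psi_\eps(\delta)|}{|\Psi_\eps(\delta)|+1}.
\]
Then $Mx$ lies in that plane and is orthogonal to $f$. It is therefore a multiple of $x-\mathcal P_Fx$, which is orthogonal to $F$. By \eqref{ball} and convexity, $M+E\in\mathcal M$ whenever $\|E\|_*\le\lambda_0c_\eps$. Take $\beta=\min(\frac12,\lambda_0c_\eps/20)$.

(b) The set $\mathcal M$ has a finite $\nu^2/2$-net, so it suffices to approximate a single matrix $M=\E[\chi aa^T]$. Keep row $a_i$ with probability $\chi(a_i)$, independently. By the law of large numbers, $(1-\eps+o(1))m$ rows are kept, and $\frac1m\sum_{\rm kept}a_ia_i^T\to M$ in probability. Now add or remove $k=o(m)$ rows so that exactly $\lfloor\eps m\rfloor$ are missing. By Cauchy--Schwarz, this changes the matrix by at most $(k/m)^{1/2}\big(\frac1m\sum_i\|a_i\|^4\big)^{1/2}$, which tends to zero in probability. \hfill$\square$

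\subsection{Proof of Lemma \ref{perturb}}

Take $\lambda<1$. On $\mathcal B$ define $\Phi_t(Z)=(\tilde z_1,\dots,\tilde z_t,z_{t+1},\dots,z_T)$. Suppose two points $Z,Z^\circ\in\mathcal B$ have the same $\tilde z_{<t}$ and the same $z_{>t}$. For $j<t$, equation \eqref{triangular} gives
\[
\|z_j-z_j^\circ\|\le\lambda\max_i\|z_i-z_i^\circ\|.
\]
So the maximum is attained at $i=t$, and
\[
\|\tilde z_t-\tilde z_t^\circ\|\ge(1-\lambda)\|z_t-z_t^\circ\| .
\]
It follows that $\Phi_t$ is an injective Borel map, and so it takes Borel sets to Borel sets. It also follows that $\Phi_{t-1}\circ\Phi_t^{-1}$, which changes only the $t$th block, is $(1-\lambda)^{-1}$-Lipschitz in that block when the others are fixed. By Fubini's theorem, every Borel set $V\subset\mathcal B$ satisfies
\[
\operatorname{vol}\Phi_{t-1}(V)\le(1-\lambda)^{-d}\operatorname{vol}\Phi_t(V).
\]
Therefore the image under $Z\mapsto\tilde Z$ of Lebesgue measure on $\mathcal B$ is at most $(1-\lambda)^{-dT}$ times Lebesgue measure.

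On $\mathcal B$, the standard normal density at $Z$ is at most $e^{T(R\lambda+\lambda^2/2)}$ times its value at $\tilde Z$. Hence
\[
\PP\{Z\in\mathcal B,\ \tilde Z\in U\}\le(1-\lambda)^{-dT}e^{T(R\lambda+\lambda^2/2)}\,\PP\{Z\in U\},
\]
and the prefactor is at most $2$ for small $\lambda$. \hfill$\square$

\end{document}
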